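# Subdata of Fixed Size Can Estimate Every Slope in Big Data Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-based optimal subdata selection (IBOSS) seeks subdata of fixed size $k$ whose precision improves with the full data size $n$. For logistic regression with two normal covariates, Cheng, Wang and Yang proved that at least one eigenvalue of the subdata information matrix diverges. They left open whether the variances of the slope estimators tend to zero. We show that the mean squared errors cannot vanish at all parameter values if data lines are chosen without looking at their responses, and that they can if the responses are used.

For any fixed number $m$ of covariates, we give an $O(nm)$ algorithm that needs no pilot estimate. Suppose that the coefficients have a known bound, and that along the coordinate axes the covariate density is smooth and decays no faster than $\exp(-K|z|^\alpha)$, $\alpha\ge1$. For $4m\le k\le\log n$, every slope is then estimated from the retained lines alone with mean squared error $O\{k^{-2}(\log n)^{-2/\alpha}\}$. This rate is minimax among local rules, a class containing every rule that optimizes a criterion of the subdata; for $\alpha>1$ this requires a matching upper bound on the tails. For normal covariates and fixed $k$, no bound on the coefficients is needed, and we obtain the exact asymptotic covariance.

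**Keywords:** Case-control sampling, Information matrix, Minimax rate, Subdata selection

## 1. Introduction

Many data sets now have so many rows that fitting even a standard model to all of them is a burden. Two remedies are in common use. One splits the data into blocks and combines the block estimates [1]. The other keeps a few rows, called subdata, and analyzes only those. This paper concerns the second remedy, and asks how much subdata of size $k$ can reveal when the full data size $n$ is very large.

Most subdata methods sample at random. Examples are leverage sampling for linear regression [2] and, for logistic regression, local case-control sampling [3] and optimal subsampling [4, 5]. Their precision is governed by $k$. Wang, Yang and Stufken [6] showed that a deterministic choice can do better in linear regression. Their IBOSS algorithm keeps lines with extreme covariates, and for suitable unbounded covariates the variances of the slope estimators tend to zero as $n\to\infty$ with $k$ fixed.

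Cheng, Wang and Yang [7] adapted this idea to logistic regression. Their main result, Theorem 3.2 of [7], treats two jointly normal covariates with nonzero slopes. It states that at least one eigenvalue of the subdata information matrix diverges for fixed $k$. They identify vanishing slope variances as the ideal conclusion, and they leave both that conclusion and the case of general covariates open.

Later work has gone in other directions. Yu, Liu and Wang [8] extended information-based selection to a broad class of nonlinear models. Yang et al. [9] compute subdata that nearly optimize a design criterion at a given parameter value. Fu and Ning [10] obtain minimax rates, up to logarithmic factors, for imbalanced data when labels must be acquired. One-step corrections [11] gain accuracy by combining the subdata with a summary of the full data. We know of no method that optimizes a criterion of the subdata and is proved to estimate every logistic slope consistently from a fixed number of retained lines.

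This paper makes three contributions, all for a fixed number $m$ of covariates.

(i) It determines what the algorithm of [7] achieves for normal covariates. With an accurate pilot and at least two nonzero slopes, exactly $m-1$ eigenvalues diverge, each at rate $\log n$. However, no rule that chooses lines without seeing their responses can reach the ideal conclusion.

(ii) It reaches the ideal conclusion with a new algorithm that uses the responses. For bounded coefficients, and under a density condition satisfied by normal, normal mixture and $t$ covariates, all slope mean squared errors tend to zero for fixed $k\ge4m$. We give their rate and a limit law that is free of the covariate distribution.

(iii) It proves that the rate is optimal in both $n$ and $k$ among local selection rules, for $4m\le k\le\log n$ and under a matching tail condition.

Several ingredients are borrowed. The use of extreme covariates comes from [6], and balancing cases and controls near each covariate value is the idea of [3]. Estimating a density, or a ratio of densities, from nearest-neighbor distances is due to [12, 13]. Limit laws for the tightest cluster in a sample go back at least to [14]. Locality resembles stability in sample compression [15], and our lower bounds use Le Cam's two-point method [16].

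Section 2 sets up the notation and examines existing methods. Section 3 presents the lower bound, the algorithm and the main theorem. Section 4 applies them to common covariate distributions, and Section 5 discusses limitations. Proofs are in the supplemental material.

## 2. Notations and Existing Methods

The full data are independent and identically distributed lines $(Z_i,Y_i)$, $i=1,\dots,n$, with $Z_i=(z_{i1},\dots,z_{im})^T$ and $X_i=(1,Z_i^T)^T$. The model is

$$
P(Y_i=1\mid Z_i)=p(X_i^T\beta),\qquad p(c)=\frac{e^c}{1+e^c},
$$

where $\beta=(\beta_0,\theta^T)^T$ and $\theta=(\beta_1,\dots,\beta_m)^T$. We write $\Psi=p(1-p)$ and $L=\log n$, and assume $n\ge3$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. Lines with $Y_i=1$ are cases and the others are controls.

A selection rule returns a set $S\subset\{1,\dots,n\}$ with $|S|\le k$. It may use auxiliary randomness $U$ that is independent of the data. In all lower bounds, an estimator may be any function of

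$$
\mathcal O=\big(Z_1,\dots,Z_n,\ U,\ S,\ (Y_i)_{i\in S}\big).
$$

For such an estimator $\hat\beta$, put

$$
\mathcal R_j(\beta,\beta')=\max\big\{E_\beta(\hat\beta_j-\beta_j)^2,\ E_{\beta'}(\hat\beta_j-\beta'_j)^2\big\}.
$$

### 2.1. The Existing IBOSS Approach and Its Limitations

The algorithm of [7] starts from a pilot value $\tilde\beta$. Its first stage retains the band of lines with $\big||X_i^T\tilde\beta|-c^*\big|\le\delta$, where $c^*$ and $\delta$ are positive constants. Its second stage goes through the covariates in turn. For each one, it takes from the remaining band the $\lceil k/(2m)\rceil$ lines with the largest values and as many with the smallest values. The resulting information matrix is

$$
I^{\rm IBOSS}=\sum_{i\in S}\Psi(X_i^T\beta)X_iX_i^T .
$$

The proof in [7] forms the band with $\tilde\beta=\beta$. Our first theorem extends their result to every dimension and shows that the pilot matters.

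**Theorem 2.1.** *Let $m\ge2$ and $Z_i\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular. Fix $k$ and $\delta$, and let $\tilde\beta$ be independent of the $n$ lines. Let $\lambda_1\ge\dots\ge\lambda_{m+1}$ be the eigenvalues of $I^{\rm IBOSS}$.*

*(i) Suppose that at least two slopes are nonzero and $\tilde\beta-\beta=O_P(L^{-1/2})$. Then $\lambda_l/L$ and $L/\lambda_l$ are $O_P(1)$ for $l\le m-1$, while $\lambda_m$ and $\lambda_{m+1}$ are bounded.*

*(ii) Suppose that $\theta\ne0$ and that $\tilde\beta$ is held fixed as $n\to\infty$. For Lebesgue-almost every $\tilde\beta$, $I^{\rm IBOSS}\to0$ in probability.*

Thus one slope direction is missed even with a perfect pilot. This defect is shared by a large class of methods. Call a rule *response-blind* if it picks lines one at a time, each choice depending only on the covariates, on $U$, and on the responses of lines already picked. Pilot lines count toward $k$. The class contains the algorithm of [7] and all sequential designs based on the matrix $\sum_{i\in S}\Psi(X_i^T\beta)X_iX_i^T$.

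**Theorem 2.2.** *For every $n$, covariate distribution, response-blind rule, estimator, $\beta$ and $j$,*

$$
\mathcal R_j\big(\beta,(1+k^{-1/2})\beta\big)\ge\frac{\beta_j^2}{8k}.
$$

To reach the ideal conclusion, a rule must therefore look at responses before choosing. This is possible in the big data setting of [4, 7], where all responses are on file.

## 3. A Case-Control Algorithm for Logistic Regression Models

### 3.1. Characterization and the proposed algorithm

A completely unrestricted rule could compute the full data estimate and encode its digits in the choice of $S$. We exclude this by requiring that the responses of discarded lines play no such role.

**Definition.** A rule is *local* if the following holds for all fixed covariates and $U$: whenever two response vectors $y$ and $y'$ agree on $S(y)\cup S(y')$, we have $S(y)=S(y')$.

Suppose a rule optimizes any criterion $\Phi(S,Z_1,\dots,Z_n,U,(Y_i)_{i\in S})$, with ties broken by a fixed ordering of sets. It is local, because $S(y)$ and $S(y')$ receive the same scores under both response vectors. By induction, a sequence of such steps is also local, even if later criteria use the responses of lines already kept.

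Local rules therefore include all response-blind rules and exact optimal subdata for any design criterion. They also include sampling with weights that depend on a line's own response, as in [3, 4]. Indeed, one weighted draw minimizes the ratio of an independent exponential variable to the weight.

**Theorem 3.1.** *Consider any covariate distribution, any local rule with $|S|\le k$, any estimator, any $\beta$ and any $j\in\{0,\dots,m\}$.*

*(i) If $u=(u_0,\dots,u_m)^T$ and $A>0$ satisfy $E\max_{i\le n}|X_i^Tu|\le A$, then*

$$
\mathcal R_j\Big(\beta,\ \beta+\frac{u}{4kA}\Big)\ge\frac{u_j^2}{128\,k^2A^2}.
$$

*(ii) With no condition on the covariates,*

$$
\mathcal R_j\Big(\beta,\ \beta+\frac{\beta}{4k(1+L)}\Big)\ge\frac{\beta_j^2}{128\,k^2(1+L)^2}.
$$

The theorem suggests using lines far from the center, though not so far that one response disappears from the data. It also leaves room for an error of order $1/k$ instead of $1/\sqrt k$.

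Our algorithm exploits both points. Near a point $t$, the volume needed to capture $r$ controls, divided by the volume needed to capture $r$ cases, estimates the odds at $t$. The covariate density cancels, and the relative error does not grow when the odds are extreme. Taking the smallest such volume over many nearby cells reduces this error from order $r^{-1/2}$ to order $r^{-1}$.

Let $k=4mr$ for an integer $r\ge1$. Choose tuning constants $b>0$ and $w\ge1$ with $e^w\ge2r$, and put

$$
\varepsilon=e^{-w},\qquad q=\lfloor e^w\rfloor,\qquad M=q^m .
$$

For $j\le m$ and integers $s\ne0$, let $Q_{j,s}=se_j+[-\varepsilon,\varepsilon)^m$. Divide each of these disjoint cubes into $M$ congruent cubic *cells*. The *radius* of a set of lines lying in one cell is their largest sup-norm distance from the center of that cell.

**Stage 1.**

1. Call $Q_{j,s}$ *well filled* if it contains at least $Me^{w+b|s|}$ of the $Z_i$.
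2. For each $j$, let $s_j^+$ be the largest positive and $s_j^-$ the smallest negative $s$ for which $Q_{j,s}$ is well filled. Put $\Delta_j=s_j^+-s_j^-$. If any of these $2m$ integers does not exist, keep nothing and set $\hat\beta=0$ and all $\Delta_j=0$.

**Stage 2.**

3. For each cube $Q_{j,s_j^\pm}$ and each $y\in\{0,1\}$, consider the sets of $r$ lines with response $y$ that lie in a single cell. Keep the set with the smallest radius, and call this radius $\rho^\pm_{j,y}$. If there is no such set, keep none.
4. Put $\hat\ell_j^\pm=m\log(\rho^\pm_{j,0}/\rho^\pm_{j,1})$, or $\hat\ell_j^\pm=0$ if one of the two sets is missing. Return

$$
\hat\beta_j=\frac{\hat\ell_j^+-\hat\ell_j^-}{\Delta_j}\quad(1\le j\le m),\qquad
\hat\beta_0=\frac{s_1^+\hat\ell_1^--s_1^-\hat\ell_1^+}{\Delta_1}.
$$

At most $k$ lines are kept. The rule is local, since Stage 1 uses only covariates and each set in Step 3 optimizes a criterion involving only its own responses.

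Every chosen cube holds at least $2Mr$ lines, so it contributes at least one set. The cubes and cells can therefore be recovered from the retained covariates by rounding. Hence $\hat\beta$ is a function of the retained pairs $(Z_i,Y_i)$ and the tuning constants alone. It uses no weights, counts or other summaries of the full data.

### 3.2. Asymptotic properties

We assume that $Z_i$ has a density $f$ satisfying the following condition.

**(A)** There are $K>0$ and $\alpha\ge1$ such that, for all $j$, all integers $s$ and all $z$ with $\|z-se_j\|_\infty\le1$,

$$
f(se_j)\ge e^{-K(1+|s|^\alpha)},\qquad |\log f(z)-\log f(se_j)|\le K(1+|s|)^K\|z-se_j\|_\infty .
$$

The algorithm does not use $f$, $K$ or $\alpha$. The constant $b$ is fixed, and $r$ and $w$ may vary with $n$ subject to

**(T)** $\quad w\le L/(4m+2)\quad$ and $\quad(w-2\log r)/\log L\to\infty$.

For example, $w=L/(4m+2)$ is allowed whenever $r\le n^a$ with a fixed $a<1/(8m+4)$. For fixed $r$ one may also take $w=L^{2/3}$. Write $\Theta=[-b,b]^{m+1}$.

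Because the selection uses responses, $\sum_{i\in S}\Psi(X_i^T\beta)X_iX_i^T$ no longer measures the precision of the subdata. We state the main result directly for the estimator.

**Theorem 3.2.** *Assume (A) and (T).*

*(i) There is a constant $C=C(m,b,K,\alpha)$ such that, for all large $n$ and all $\beta\in\Theta$,*

$$
E(\hat\beta_j-\beta_j)^2\le\frac{C}{r\min(r,w)\,L^{2/\alpha}}\quad(1\le j\le m),\qquad
E(\hat\beta_0-\beta_0)^2\le\frac{C}{r\min(r,w)} .
$$

*In particular, for fixed $k$ the mean squared error of every slope estimator tends to zero.*

*(ii) If $r=o(w)$ and $\beta\in\Theta$, the variables $r\Delta_j(\hat\beta_j-\beta_j)$, $1\le j\le m$, converge jointly in distribution to independent limits. Each limit is the sum of two independent standard logistic variables.*

*(iii) Let $Z_i\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and put $\omega_j=(\Sigma^{-1})_{jj}$. If $r=o(w)$, $w=o(L)$ and $\beta\in\Theta$, then*

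$$
k^2(\log n)\,E\big\{(\hat\theta-\theta)(\hat\theta-\theta)^T\big\}\longrightarrow\frac{4\pi^2m^2}{3}\,\mathrm{diag}(\omega_1,\dots,\omega_m).
$$

*If also $w/\sqrt L\to\infty$, this holds for every $\beta\in\mathbb R^{m+1}$, whatever $b>0$ is used.*

Part (ii) gives asymptotic confidence intervals that need no variance estimate. Part (iii), with $r$ fixed and $w=L^{2/3}$, covers the setting of Theorem 3.2 of [7] and its analogue in every dimension. All $m$ eigenvalues of the inverse of the slope mean squared error matrix are then of order $\log n$, and the limit does not involve $\beta$.

Theorems 3.1 and 3.2 together determine the optimal rate.

**Corollary 3.3.** *Assume (A). If $\alpha>1$, assume also that $E\exp(\kappa|z_{1j}|^\alpha)<\infty$ for some $\kappa>0$ and all $j$. For large $n$, uniformly over $4m\le k\le\log n$,*

$$
\inf\ \sup_{\beta\in\Theta}E_\beta(\hat\beta_j-\beta_j)^2\asymp
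\begin{cases}k^{-2}(\log n)^{-2/\alpha},&1\le j\le m,\\ k^{-2},&j=0.\end{cases}
$$

*The infimum is over local rules with $|S|\le k$ and all estimators based on $\mathcal O$. The algorithm with $r=\lfloor k/(4m)\rfloor$ and $w=L/(4m+2)$ attains all these rates simultaneously.*

As in linear regression [6], the intercept is the only coefficient whose error does not vanish for fixed $k$.

## 4. Examples and Computational Costs

We apply the results to the covariate distributions used in the simulations of [4, 7]. The comparisons are analytic.

### 4.1. Normal and mixed normal covariates

For a finite mixture of nonsingular normal distributions, $f$ is bounded below by a multiple of one component. Also, $\nabla\log f$ is a convex combination of affine functions. Hence (A) and the moment condition hold with $\alpha=2$. For $4m\le k\le\log n$, the optimal slope rate is $1/(k^2\log n)$, while response-blind rules cannot improve on $1/k$.

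For a single normal distribution, choose $u$ so that $X_i^Tu=e_j^T\Sigma^{-1}(Z_i-\mu)/\omega_j$. Then $u_j=1$ and $X_i^Tu\sim N(0,1/\omega_j)$, so we may take $A^2=2\log(2n)/\omega_j$. Theorem 3.1(i) gives the lower bound $\omega_j/\{256k^2\log(2n)\}$. The limit in Theorem 3.2(iii) exceeds this bound by a factor depending only on $m$.

### 4.2. Multivariate $t$ covariates

Here $f$ decays polynomially and $\nabla\log f$ is bounded, so (A) holds with $\alpha=1$. For $4m\le k\le\log n$, the optimal slope rate is $1/(k\log n)^2$. The range of the covariates grows as a power of $n$, but by Theorem 3.1(ii) no local rule can turn this into a polynomial rate for the slopes over $\Theta$.

### 4.3. Computational costs

The cube and cell of a line are found by rounding in $O(m)$ operations. Only cubes with $|s|\le L/b$ can be well filled, and a well filled cube has fewer cells than lines. Step 3 needs the $r$th smallest distance for each cell and response, which takes linear time. The total cost is $O(nm)$, with no pilot fit and no iteration.

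## 5. Discussion

Under condition (A), subdata of fixed size can estimate all slopes of a logistic model consistently. The responses must enter the selection for this to be possible. Among local rules and for $4m\le k\le\log n$, Corollary 3.3 gives the best achievable rate.

The results have limits. The dimension is fixed, the covariates are continuous, and all responses must be available. Stage 1 needs small cubes that contain many lines, so the asymptotics may require very large $n$, especially when $m$ is not small. We make no claim of superiority at the sample sizes simulated in [7]. If summaries of the full data may be passed to the estimator, as in [11], the problem is different and our lower bounds do not apply.

Two questions remain open. For $\log n<k\le n^a$ with $a<1/(8m+4)$, our upper bound is of order $k^{-1}(\log n)^{-1-2/\alpha}$, and the lower bound does not match it. The exact minimax constant, including its dependence on $m$, is also unknown.

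# Supplemental Material

## S. Theorems and Proofs

We use three elementary facts. First, $\Psi(c)=\{2\cosh(c/2)\}^{-2}$ decreases in $|c|$, and

$$
\Psi(c)\le\min\{1/4,\ c^{-2},\ e^{-|c|}\}. \tag{S.1}
$$

Second, if the laws of $\mathcal O$ under $\beta$ and $\beta'$ are within total variation distance $1/2$, then

$$
\mathcal R_j(\beta,\beta')\ge(\beta_j-\beta_j')^2/8. \tag{S.2}
$$

Indeed, the two laws share mass at least $1/2$, and $(x-\beta_j)^2+(x-\beta_j')^2\ge(\beta_j-\beta'_j)^2/2$ for every $x$.

Third, by Chernoff's bound, a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

### S.1. Proof of Theorem 2.1

Condition on $\tilde\beta$, with slope part $\tilde\theta\ne0$, and put

$$
V=\Sigma-\frac{\Sigma\tilde\theta\tilde\theta^T\Sigma}{\tilde\theta^T\Sigma\tilde\theta},\qquad v_j=Ve_j,\qquad\tau_j^2=V_{jj}.
$$

The matrix $V$ is positive semidefinite, and its null space is spanned by $\tilde\theta$. Thus $v_1,\dots,v_m$ span a space of dimension $m-1$, and $\tau_j>0$ unless $\tilde\theta$ is a multiple of $e_j$. Suppose that all $\tau_j>0$.

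Let $\tilde c_i=X_i^T\tilde\beta$. Then $Z_i$ is an affine function of $\tilde c_i$ plus an independent vector $W_i\sim N(0,V)$. Condition also on all the $\tilde c_i$. With probability tending to one, the band contains at least a fixed positive fraction of the lines. On the band, $Z_i=W_i+O(1)$.

Put $k'=2m\lceil k/(2m)\rceil$. A line picked for covariate $j$ has one of the $k'$ largest or $k'$ smallest values of $z_{ij}$ in the band. By the behavior of normal extremes, these values are $\pm\tau_j\sqrt{2L}\{1+o_P(1)\}$. The residuals $W_i-v_jW_{ij}/\tau_j^2$ are independent of the ranking by $z_{ij}$, so they are $O_P(1)$ on these lines. Each line picked for covariate $j$ therefore satisfies

$$
X_i/\sqrt{2L}=(0,\ \pm v_j^T/\tau_j)^T+o_P(1). \tag{S.3}
$$

These estimates are uniform for $\tilde\beta$ in compact sets on which $\tilde\theta\neq0$ and all $\tau_j>0$.

(i) Since two slopes are nonzero, a small closed neighborhood of $\beta$ is such a set. By (S.3), $L^{-1}\sum_{i\in S}X_iX_i^T$ converges in probability to a matrix of rank $m-1$. For $i\in S$,

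$$
|X_i^T\beta|\le c^*+\delta+\|X_i\|\,\|\tilde\beta-\beta\|=O_P(1).
$$

So the weights $\Psi(X_i^T\beta)$ are at most $1/4$ and are bounded away from zero in probability. This proves the claim for $l\le m-1$.

By (S.1), the quadratic form of $I^{\rm IBOSS}$ is at most $k'/4$ at $(1,0,\dots,0)^T$ and at most $k'$ at $\beta$. These two vectors are linearly independent, so the Courant–Fischer theorem bounds the two smallest eigenvalues.

(ii) The quantity

$$
(\tilde\theta^T\Sigma\tilde\theta)\,\theta^Tv_j=(\theta^T\Sigma e_j)(\tilde\theta^T\Sigma\tilde\theta)-(\theta^T\Sigma\tilde\theta)(\tilde\theta^T\Sigma e_j)
$$

is a quadratic form in $\tilde\theta$, and it is not identically zero. If $\theta^T\Sigma e_j\neq0$, evaluate it at a nonzero $\tilde\theta$ with $\theta^T\Sigma\tilde\theta=0$. Otherwise it is a product of two nonzero linear forms.

Hence almost every $\tilde\beta$ has $\theta^Tv_j\ne0$, and thus $\tau_j>0$, for all $j$. By (S.3), there is $a>0$ such that $\min_{i\in S}|X_i^T\beta|\ge a\sqrt L$ with probability tending to one. By (S.1), $\operatorname{tr}I^{\rm IBOSS}=O_P(Le^{-a\sqrt L})\to0$. ∎

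### S.2. Proof of Theorem 2.2

Put $c'=(1+k^{-1/2})c$. By Taylor's theorem, the Kullback–Leibler divergence between Bernoulli laws with logits $c$ and $c'$ is $\Psi(c'')(c'-c)^2/2$ for some $c''$ between them. Since $|c''|\ge|c|$, (S.1) bounds this by $1/(2k)$.

Given the covariates, $U$ and the earlier responses, the next line picked is determined, and its response follows the model. By the chain rule, the divergence between the two laws of $\mathcal O$ is at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$, and (S.2) applies. ∎

### S.3. Proof of Theorem 3.1

Let $\beta'$ be the second parameter value. Take independent uniform variables $\zeta_i$ on $(0,1)$, independent of the covariates and $U$, and set

$$
Y_i=\mathbf 1\{\zeta_i\le p(X_i^T\beta)\},\qquad Y_i'=\mathbf 1\{\zeta_i\le p(X_i^T\beta')\}.
$$

By locality, the two observations $\mathcal O$ and $\mathcal O'$ coincide unless $Y_i\neq Y_i'$ for some $i\in S(Y)\cup S(Y')$.

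Put $a_i=(2Y_i-1)X_i^T\beta$ and $\bar a_i=(2Y_i-1)X_i^T\beta'$. Given the covariates, $U$ and $Y$, the probability that $Y_i'\ne Y_i$ is

$$
\{1-p(\bar a_i)/p(a_i)\}_+\le d_i:=|\log p(\bar a_i)-\log p(a_i)|.
$$

The set $S(Y)$ is determined by the conditioning variables. So it contains a changed response with probability at most $kE\max_id_i$. The same argument applies to $S(Y')$, with quantities $d_i'$ defined by exchanging the two models. Hence

$$
P(\mathcal O\ne\mathcal O')\le k\big(E\max_id_i+E\max_id_i'\big). \tag{S.4}
$$

(i) We have $0<(\log p)'(a)\le\min(1,e^{-a})$. Thus $d_i$ and $d_i'$ are at most $|X_i^Tu|/(4kA)$. The right side of (S.4) is at most $1/2$, and (S.2) gives the claim.

(ii) Put $h=1/\{4k(1+L)\}$. Now $\bar a_i=\tau a_i$ with $\tau=1+h$, while in the exchanged model $\tau=(1+h)^{-1}$. In both cases $\tau\ge1/2$ and $|\tau-1|\le h$.

If $a_i\ge0$, then $d_i\le ha_ie^{-a_i/2}\le h$. If $a_i<0$, then $d_i\le h|a_i|$. Therefore $d_i\le h\max(1,-a_i)$.

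For $x>0$, the event $-a_i>x$ requires both $|X_i^T\beta|>x$ and the less likely response. Its probability is therefore at most $e^{-x}$. Consequently

$$
E\max_id_i\le h\Big(L+\int_L^\infty ne^{-x}\,dx\Big)=h(1+L).
$$

The same bound holds for $d_i'$. The right side of (S.4) is again at most $1/2$, and (S.2) applies. ∎

### S.4. Proof of Theorem 3.2

We first study the variable that will describe the error at one cube.

**Lemma S.1.** *Let $M\ge e^4r^2$. Let $\gamma$ and $\gamma'$ be independent, each the minimum of $M$ independent Gamma$(r,1)$ variables, and put $\xi=\log(\gamma/\gamma')$. Then $E\xi=0$ and, for an absolute constant $C$,*

$$
E\xi^4\le C,\qquad E\xi^2\le\frac{C}{r\min(r,\log M)}.
$$

*If $r/\log M\to0$, then $r\xi$ converges in distribution to the standard logistic law, and $r^2E\xi^2\to\pi^2/3$.*

*Proof.* Let $F$ be the Gamma$(r,1)$ distribution function and $H=-\log(1-F)$. The variable $T=MH(\gamma)$ is standard exponential. Define $\gamma_*$ by $MH(\gamma_*)=1$, and put $\psi(x)=xH'(x)/H(x)$. Then

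$$
\log T=\int_{\gamma_*}^{\gamma}\psi(x)\,\frac{dx}{x}. \tag{S.5}
$$

The gamma density is log-concave, so $H$ is convex. Since $H(0)=0$, we have $\psi\ge1$. Therefore $|\log(\gamma/\gamma_*)|\le|\log T|$, which bounds $E\xi^4$. The mean of $\xi$ is zero by symmetry.

Put $\pi_i(x)=e^{-x}x^i/i!$. Then $F=\sum_{i\ge r}\pi_i$ and $xF'(x)=r\pi_r(x)$. For $x<r$, comparison with a geometric series gives $\pi_r\le F\le\pi_r/(1-x/r)$. Using $F\le H\le F/(1-F)$, we obtain

$$
r-x\le\psi(x)\le\frac{r}{1-F(x)}\qquad(0<x<r). \tag{S.6}
$$

The event $T>\sqrt M$ contributes at most

$$
E(T^2;\,T>\sqrt M)=O(M^{-2})=O\{(Mr^2)^{-1}\}
$$

to each of $E\log^2(\gamma/\gamma_*)$ and $E\log^2T$. On the event $T\le\sqrt M$, every $x$ between $\gamma_*$ and $\gamma$ satisfies $F(x)\le H(x)\le M^{-1/2}$.

Let $u=\tfrac12\min\{r,\sqrt{r\log M}\}$. We use $r!\le e\sqrt r\,(r/e)^r$, and $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$. These give

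$$
F(r-u)\ge\pi_r(r-u)\ge\frac{e^{-u^2/r}}{e\sqrt r}\ge M^{-1/2}.
$$

So on $T\le\sqrt M$ all these $x$ are at most $r-u$, and (S.6) gives $\psi(x)\ge u$. By (S.5), $|\log(\gamma/\gamma_*)|\le|\log T|/u$ on this event. This proves the bound on $E\xi^2$.

For the same $x$, we have $M^{-1/2}\ge\pi_r(x)\ge\{x/(er)\}^r$, so $x/r\le eM^{-1/(2r)}$. If $r/\log M\to0$, then (S.6) shows that $\psi(x)/r\to1$ uniformly over these $x$. Hence $r\log(\gamma/\gamma_*)-\log T\to0$ in mean square. Finally, the logarithm of the ratio of two independent standard exponential variables is standard logistic, with variance $\pi^2/3$. ∎

From now on $n$ is large and $\beta\in\Theta$, and all bounds are uniform over $\Theta$. Condition (T) implies $M\ge e^4r^2$, $\log M\ge w/2$ and $r\le n^{1/12}$. Put

$$
\eta=\{K(1+L/b)^K+mb\}\,\varepsilon .
$$

By (T), $r\eta\to0$.

Let $g_y(z)=f(z)P(Y_1=y\mid Z_1=z)$. By (A), on every cube $Q_{j,s}$ with $|s|\le L/b$, each of $\log f$, $\log g_0$ and $\log g_1$ is within $\eta$ of its value at $se_j$. Every well filled cube has $|s|\le L/b$, because it holds at most $n$ lines.

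Let $\mathcal G$ be the $\sigma$-field recording which lines fall in which cubes. Stage 1 is $\mathcal G$-measurable. Given $\mathcal G$, the lines are independent, and those in a cube $Q$ have the law of $(Z_1,Y_1)$ given $Z_1\in Q$.

**Lemma S.2.** *Condition on $\mathcal G$. Let $Q=Q_{j,s}$ be well filled, and let $\hat\ell$ be computed in $Q$ by Steps 3 and 4. On an enlarged probability space,*

$$
\hat\ell=\beta_0+s\beta_j+\xi+R,
$$

*where $\xi$ has the law in Lemma S.1 and $E(R^2\mid\mathcal G)=o(r^{-2})$, uniformly over such cubes.*

*Proof.* Let $t=se_j$, let $N$ be the number of lines in $Q$, and let $h=\varepsilon/q$ be the half-side of a cell. For a cell $B$ with center $t_B$, and for $0\le\rho\le h$, put

$$
G_{B,y}(\rho)=P\big(\|Z_1-t_B\|_\infty\le\rho,\ Y_1=y\mid Z_1\in Q\big).
$$

This function is continuous and strictly increasing. For $\rho>0$ it satisfies

$$
\Big|\log G_{B,y}(\rho)-\log\frac{(2\rho)^mg_y(t)}{P(Z_1\in Q)}\Big|\le\eta. \tag{S.7}
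$$

*Every cell has enough lines.* We have $P(Y_1=y\mid Z_1=t)\ge\frac12e^{-b(1+|s|)}$ and $N\ge Me^{w+b|s|}$. So the expected number of lines in $B$ with response $y$ is

$$
NG_{B,y}(h)\ge\frac NM\,e^{-2\eta}P(Y_1=y\mid Z_1=t)\ge\tfrac12e^{w-b-2\eta}. \tag{S.8}
$$

By (T), the right side exceeds $2r$, and its ratio to $L$ tends to infinity. Let $\mathcal E$ be the event that all $2M$ pairs $(B,y)$ contain at least $r$ lines. Chernoff's bound and $M\le n$ give $P(\mathcal E^c\mid\mathcal G)=O(n^{-10})$.

*An exact coupling.* On $\mathcal E$, let $\rho_{B,y}$ be the $r$th smallest distance to $t_B$ among the lines of pair $(B,y)$. Put $V_{B,y}=G_{B,y}(\rho_{B,y})$.

The pairs are disjoint. A given line falls in pair $(B,y)$ with transformed distance in $dv$ with probability $dv$, for $0<v<G_{B,y}(h)$. A multinomial count therefore shows that, on $\mathcal E$, the vector $V=(V_{B,y})$ has sub-probability density

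$$
\frac{N!}{\{(r-1)!\}^{2M}(N-2Mr)!}\ \prod_{B,y}v_{B,y}^{\,r-1}\ \Big(1-\sum_{B,y}v_{B,y}\Big)^{N-2Mr}
$$

on the box $\prod_{B,y}(0,G_{B,y}(h))$. This is the Dirichlet$(r,\dots,r,N-2Mr+1)$ density restricted to the box.

On $\mathcal E^c$, define $V$ by an independent draw from this Dirichlet law conditioned to lie outside the box. Then $V$ has exactly the Dirichlet law. A Dirichlet vector is distributed as independent gamma variables divided by their sum. Hence

$$
\xi=\log\frac{\min_BV_{B,0}}{\min_BV_{B,1}}
$$

has the law in Lemma S.1. Define $R=\hat\ell-\beta_0-s\beta_j-\xi$.

*The remainder.* On $\mathcal E$, the radius kept for response $y$ is $\rho_y=\min_B\rho_{B,y}$. Taking minima over $B$ in (S.7) gives

$$
\Big|\log\min_BV_{B,y}-\log\frac{(2\rho_y)^mg_y(t)}{P(Z_1\in Q)}\Big|\le\eta .
$$

Subtract the cases $y=0$ and $y=1$, and use $\log\{g_1(t)/g_0(t)\}=\beta_0+s\beta_j$. This yields $|R|\le2\eta$ on $\mathcal E$.

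Whenever $\rho_y$ exists, it is at most $h$. For $0<x\le1$, the probability that some line lies within $xh$ of the center of its cell is at most $ne^{2\eta}x^m$. Hence $E(\hat\ell^4\mid\mathcal G)=O(L^4)$. Also $|\beta_0+s\beta_j|\le b+L$ and $E\xi^4\le C$, so $E(R^4\mid\mathcal G)=O(L^4)$. The Cauchy–Schwarz inequality gives

$$
E(R^2\mid\mathcal G)\le4\eta^2+O(L^2n^{-5})=o(r^{-2}).\qquad∎
$$

**Lemma S.3.** *There is $\kappa_0>0$, depending only on $K$, $b$ and $\alpha$, with the following property. Let $s_0=\lfloor\kappa_0L^{1/\alpha}\rfloor$, and let $\mathcal H$ be the event that all $s_j^\pm$ exist and satisfy $|s_j^\pm|\ge s_0$. Then $P(\mathcal H^c)\le2m\exp(-n^{1/4}/8)$.*

*If $Z_i\sim N(\mu,\Sigma)$ and $w=o(L)$, then also $|s_j^\pm|/\sqrt{2L/\omega_j}\to1$ in probability.*

*Proof.* Choose $\kappa_0$ with $K\kappa_0^\alpha+b\kappa_0\le1/5$. The expected count in $Q_{j,\pm s_0}$ is at least $\exp\{L-mw-\eta-K-Ks_0^\alpha\}$. The threshold in Step 1 is at most $\exp\{(m+1)w+bs_0\}$. Since $(2m+1)w\le L/2$, the ratio of the two is at least

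$$
\exp\{L/2-\eta-K-L/5\}\ge n^{1/4}.
$$

Chernoff's bound and a union bound give the first claim.

In the normal case, $\log f(se_j)=-\omega_js^2/2+O(1+|s|)$. Put $s_*=\sqrt{2L/\omega_j}$ and fix $\nu\in(0,1)$. At $|s|=\lfloor(1-\nu)s_*\rfloor$, the expected count is $n^{1-(1-\nu)^2+o(1)}$ and the threshold is $n^{o(1)}$. These two cubes are therefore well filled with probability tending to one.

For $(1+\nu)s_*\le|s|\le L/b$, each expected count is at most $n^{1-(1+\nu)^2+o(1)}$. There are $O(L)$ such cubes, so all of them are empty with probability tending to one. ∎

*Completion of the proof.* Apply Lemma S.2 to the $2m$ chosen cubes, using independent auxiliary draws. If Stage 1 fails, let the $\xi_j^\pm$ be independent copies of $\xi$. Given $\mathcal G$, the $\xi_j^\pm$ are independent with a law depending only on $(r,M)$. They are therefore independent and identically distributed, and independent of $\mathcal G$. When Stage 1 succeeds,

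$$
\hat\beta_j-\beta_j=\frac{\xi_j^+-\xi_j^-+R_j^+-R_j^-}{\Delta_j}\qquad(1\le j\le m), \tag{S.9}
$$

and $\hat\beta_0-\beta_0$ is a $\mathcal G$-measurable convex combination of $\xi_1^++R_1^+$ and $\xi_1^-+R_1^-$.

Whether or not Stage 1 succeeds, $E(\|\hat\beta-\beta\|^2\mid\mathcal G)$ is bounded by a constant. Since $\mathcal H\in\mathcal G$, Lemma S.3 shows that $\mathcal H^c$ contributes $O\{\exp(-n^{1/4}/8)\}$ to each mean squared error. This is negligible below.

(i) On $\mathcal H$ we have $\Delta_j\ge2s_0$. The bounds follow from (S.9), Lemmas S.1 and S.2, and $\log M\ge w/2$.

(ii) If $r=o(w)$, then $r/\log M\to0$. The $r\xi_j^\pm$ converge in distribution to independent standard logistic variables, and $rR_j^\pm\mathbf 1_{\mathcal H}\to0$ in mean square. The claim follows from (S.9) and the symmetry of the logistic law.

(iii) Here (A) holds with $\alpha=2$. By Lemma S.3, $\mathbf 1_{\mathcal H}L/\Delta_j^2$ is bounded and converges in probability to $\omega_j/8$. The remainders in (S.9) are therefore negligible in mean square at the scale $(r\sqrt L)^{-1}$. By the independence of the $\xi_j^\pm$ from $\mathcal G$,

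$$
r^2L\,E(\hat\beta_j-\beta_j)^2=2r^2E\xi^2\cdot E\big(\mathbf 1_{\mathcal H}L/\Delta_j^2\big)+o(1)\longrightarrow\frac{\pi^2\omega_j}{12}.
$$

The off-diagonal entries tend to zero at the same scale, because the $\xi_j^\pm$ are independent and centered. Substituting $k=4mr$ gives the stated limit.

Finally, let $\beta\in\mathbb R^{m+1}$ be arbitrary and $w/\sqrt L\to\infty$. Stage 1 does not involve $\beta$, so Lemma S.3 is unchanged. In Lemma S.2, the restriction $\beta\in\Theta$ affects only constants, except in (S.8).

For a suitable constant $C'$, normal tails imply that all chosen cubes have $|s|\le C'\sqrt L$, outside a $\mathcal G$-measurable event of probability $O(n^{-10})$. For such cubes, the right side of (S.8) is replaced by $\exp\{w-O(\sqrt L)\}=e^{w\{1-o(1)\}}$. This still exceeds $2r$, and its ratio to $L$ still tends to infinity, so Lemma S.2 holds for these cubes.

On the exceptional event, the bound $E(\hat\ell^4\mid\mathcal G)=O(L^4)$ remains valid. That event thus contributes $O(L^2n^{-10})$ to the mean squared error. The argument for (iii) now applies unchanged. ∎

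### S.5. Proof of Corollary 3.3

Take $r=\lfloor k/(4m)\rfloor$ and $w=L/(4m+2)$. For $4m\le k\le L$, condition (T) holds and $\min(r,w)\ge k/(8m)$. The rule is local, so Theorem 3.2(i) gives the upper bounds.

For the intercept, apply Theorem 3.1(i) at $\beta=0$, with $u=(1,0,\dots,0)^T$ and $A=\max(1,1/b)$.

For a slope with $\alpha>1$, Jensen's inequality gives

$$
E\max_{i\le n}|z_{ij}|\le\big[\kappa^{-1}\log\{nE\exp(\kappa|z_{1j}|^\alpha)\}\big]^{1/\alpha}\le CL^{1/\alpha}.
$$

Apply Theorem 3.1(i) at $\beta=0$, with $u=(0,e_j^T)^T$ and $A=CL^{1/\alpha}$.

For a slope with $\alpha=1$, apply Theorem 3.1(ii) with $\beta_j=b/2$ and all other coefficients zero.

In each case both parameter values lie in $\Theta$ for large $n$, and the resulting lower bound has the stated order. ∎
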